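# Smoothed complexity of global optimality for programs with several reverse quasiconvex constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We minimize a continuous quasiconvex function over a compact convex subset of $\mathbb R^n$, $n\ge2$, subject to $m$ reverse quasiconvex constraints, each excluding an open convex subset of a ball of radius $R$. In the worst case, finding an $\epsilon$-feasible point whose value does not exceed the global minimum takes $\Omega((R/\epsilon)^{(n-1)/2})$ queries. Suppose instead that the constraints are translated by independent uniform vectors from $]-\sigma,\sigma[^n$, where $\epsilon,\sigma\le R$. We prove that, for fixed $n$ and $m$, a polyhedral annexation method then needs $O((R/\sigma)^{(n-1)/2}\log(2R/\epsilon))$ queries in expectation. A query is a sign evaluation or a linear maximization over the grid points of an excluded set. The bound is optimal when $\sigma/R$ is small and $\epsilon\le\sigma^2/R$. For fixed $n$ and arbitrary $m$, the expected count is a polynomial in $m$ and $R/\sigma$ times $\log(2R/\epsilon)$. These bounds require no smoothness, growth condition or constraint qualification.

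*Mathematics Subject Classification.* 90C26, 90C60, 52A27, 42B25.

*Key words and phrases.* Reverse quasiconvex constraint, global optimality condition, smoothed analysis, approximate normal set, maximal function.

## 1. INTRODUCTION

A reverse quasiconvex constraint $g(x)\ge0$ removes a convex set from the feasible region. Such constraints are a basic source of nonconvexity in global optimization, and a single one is enough to express DC programming and convex maximization [10, 22, 23]. The central difficulty is to recognize a global minimizer.

Conditions for this purpose go back to Hiriart-Urruty [11], Strekalovsky [20], Tseveendorj [21] and Zălinescu [24]. Sisarat and Wangkeeree [18] studied $\min\{f(x):x\in C,\ g(x)\ge0\}$ with quasiconvex data through the inclusion
$$\partial^\nu_\epsilon g(\bar x)\subseteq N_\epsilon(\operatorname{lev}_\le(f,f(\bar x))\cap C,\bar x),\qquad\forall\epsilon\ge0,\tag{1.1}$$
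and through a normal cone condition along the surface $\{g=0\}$. Both conditions express a set containment, and both involve infinitely many tests. How many tests are really needed for accuracy $\epsilon$? And what happens with several constraints, when a sublevel set must lie in a union of convex sets?

In the worst case, at least order $\epsilon^{-(n-1)/2}$ tests are needed. This is the exponent of polytope approximation [8]; see [16] for recent cutting-plane bounds in DC programming. Branch-and-bound avoids such growth under suitable smoothness and growth conditions at the minimizer [13], but general quasiconvex data satisfy neither.

We answer both questions in the smoothed model of Spielman and Teng [19]. Suppose that the $m$ excluded sets lie in a ball of radius $R$ and are translated independently and uniformly by at most $\sigma\le R$ in each coordinate. Theorem 3.3 shows that a version of polyhedral annexation [23] stops after at most
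$$\min\Big\{\kappa^m\Big(\frac R\sigma\Big)^{\frac{n-1}2},\ \kappa\Big(\frac{mR}\sigma\Big)^{\frac{3n-1}2}\Big\}\log\frac{2R}\epsilon\tag{1.2}$$
iterations in expectation, where $\epsilon\le R$ and $\kappa$ depends only on $n$. For fixed $n$ and $m$, Theorem 3.4 gives a matching lower bound when $\sigma/R$ is small and $\epsilon\le\sigma^2/R$. Thus additional constraints change neither the exponent of $R/\sigma$ nor the single logarithm. Corollary 3.1 gives a necessary optimality condition that uses only this many points of each level surface. It is also sufficient for regular problems.

The main obstacle is the interaction of the constraints. With one constraint, the optimal value is quasiconcave in the translation, and an inclusion like (1.1) ties approximate normals of the constraint to those of the value function. With several constraints, joint quasiconcavity and the inclusion both fail (Example 3.1). The usual reduction to one constraint [23] does not help, since it does not turn independent translations into a translation. We recover a substitute for the inclusion by means of a maximal inequality for nested convex sets.

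Smoothed bounds are known for binary optimization [5], for low-rank quasiconcave minimization over integral polytopes [14] and for local methods [7]. We know of no earlier bound like (1.2) for several nonsmooth reverse constraints. Some of our tools have clear antecedents. Counting caps by volume products comes from polytope approximation [2, 3, 15], and the engulfing property of Macbeath regions comes from [9]. Maximal functions for the sections of one convex function appear in [6], and iterating maximal operators coordinate by coordinate goes back to [12]. The proof of Theorem 3.1 uses the familiar potential of exponential weights.

Section 2 collects notation and facts from convex geometry. Section 3 contains the results and their proofs, and Section 4 records what remains open.

## 2. PRELIMINARIES

Throughout, $n\ge2$, $B$ is the closed Euclidean unit ball of $\mathbb R^n$, and $\mathbb S$ is the unit sphere with surface measure $du$. We write $|E|$, $h_E$ and $E^\circ$ for the volume, the support function and the polar of a set $E$. A *chain* is a family of sets totally ordered by inclusion. The letter $\kappa$ denotes a positive constant that depends only on $n$ and may change from line to line.

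For a relation $*$ on $\mathbb R$, put $\operatorname{lev}_*(g,\gamma):=\{x:g(x)*\gamma\}$. The *$s$-normal set* of $E$ at $a$ is
$$N_s(E,a):=\{\xi\in\mathbb R^n:\langle\xi,y-a\rangle\le s,\ \forall y\in E\},$$
where we allow $a\notin E$ and $E=\emptyset$. The subdifferential in (1.1) is $\partial^\nu_sg(a):=N_s(\operatorname{lev}_\le(g,g(a)),a)$.

The following facts are classical. Item (ii) is the Blaschke–Santaló inequality, and (iii) combines the inequalities of Mahler and Rogers–Shephard.

**Lemma 2.1.** [17] *Let $E\subset\mathbb R^d$, $1\le d\le n$, be a convex body with centroid $c$. Then*

(i) $E-c\subseteq-d(E-c)$;

(ii) $|E|\,|(E-c)^\circ|\le\kappa$;

(iii) $|E|\,|(E-E)^\circ|\ge1/\kappa$.

For a bounded open convex set $F$ and $a\in F$, the centered *Macbeath region* is $M_F(a):=(F-a)\cap(a-F)$.

**Lemma 2.2.** *If $y\in a+\frac13M_F(a)$, then $\frac23(F-a)\subseteq F-y\subseteq\frac43(F-a)$. Hence $\frac23M_F(a)\subseteq M_F(y)\subseteq\frac43M_F(a)$.*

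*Proof.* Both $y-a$ and $a-y$ lie in $\frac13(F-a)$, and $F-a$ is convex. $\square$

## 3. MAIN RESULTS

For $v=(v_1,\dots,v_m)$, consider the problem
$$\operatorname{val}(v):=\min\{f(x):x\in C,\ g_i(x+v_i)\ge0,\ i=1,\dots,m\},\tag{$P_v$}$$
with $\min\emptyset:=+\infty$. Our standing assumption is the following.

**(A)** The set $C\subset\mathbb R^n$ is nonempty, compact and convex. The functions $f,g_i:\mathbb R^n\to\mathbb R$ are continuous and quasiconvex, and $G_i:=\operatorname{lev}_<(g_i,0)\subseteq RB$. The vectors $v_i$ are independent and uniform on $D_i:=\,]-\sigma,\sigma[^n$, where $0<\sigma\le R$.

A point $x\in C$ is an *$\epsilon$-solution* if $f(x)\le\operatorname{val}(v)$ and $\operatorname{dist}(x+v_i,\mathbb R^n\setminus G_i)\le\epsilon$ for every $i$. To *solve $(P_v)$ to accuracy $\epsilon$* is to return an $\epsilon$-solution or to report correctly that the problem is infeasible. For a sufficiently large constant $\kappa_0\ge2$ depending only on $n$, put
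$$\Theta:=\min\{\kappa_0^m(R/\sigma)^{(n-1)/2},\ \kappa_0(mR/\sigma)^{(3n-1)/2}\}.$$

To break ties, write $x\preceq y$ if $(f(x),x)$ is lexicographically at most $(f(y),y)$. Every nonempty compact set has a least element in this order.

**Algorithm.** Given $0<\epsilon\le R$, put $\eta:=\epsilon/n$ and $Z_1=\dots=Z_m:=\emptyset$. For $k=1,2,\dots$, perform the following steps.

1. Let $x_k$ be the least element of $C\setminus\bigcup_i(\operatorname{int}\operatorname{conv}Z_i-v_i)$. If this set is empty, report infeasibility.
2. If each $g_i$ is nonnegative at one of the $2n$ points $x_k+v_i\pm\epsilon e_l$, return $x_k$. Here $e_1,\dots,e_n$ is the standard basis.
3. For each $i$, choose $u\in\mathbb Z^n\setminus\{0\}$ with $\|u\|\le(2R/\eta)^{n-1}$ and $\langle u,z\rangle\le\langle u,x_k+v_i\rangle$ for all $z\in Z_i$. Add to $Z_i$ a maximizer of $\langle u,\cdot\rangle$ over $G_i\cap\eta\mathbb Z^n$, unless that set is empty.

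The vector in Step 3 exists. If $\operatorname{conv}Z_i$ has interior points, take the outer normal of a facet separating $x_k+v_i$ from the interior. Otherwise take a suitably signed normal of a hyperplane containing $Z_i$. In both cases $u$ can be chosen as a cross product of $n-1$ integer vectors of length at most $2R/\eta$, and Hadamard's inequality bounds its length.

Each iteration makes at most $(2n+1)m$ *queries*, namely the sign evaluations of Step 2 and the maximizations of Step 3.

We begin by showing that a given direction is rarely an approximate normal to a chain of sets. For the chain of sublevel sets of a function, this is a mean-square inequality for $\partial^\nu_s$.

**Theorem 3.1.** *Let $\mathcal E$ be a chain of subsets of a ball of radius $\rho$, and let $s>0$. Let $W\subseteq\mathbb S\times\mathbb R^n$ be a Borel set such that for each $(u,y)\in W$ there is $E\in\mathcal E$ with $y\in E$ and $u\in N_s(E,y)$. Then the sections $W_u:=\{y:(u,y)\in W\}$ satisfy*
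$$\int_{\mathbb S}|W_u|^2\,du\le\kappa\rho^{n+1}s^{n-1}.$$

*Proof.* We may assume that the ball is $B$ and that $s\le1$. Put $d:=n-1$ and let $\Delta$ be the closed unit ball of $\mathbb R^d$. For $p\in\Delta$, put $\hat p:=(p,1)$ and $u(p):=\hat p/\|\hat p\|$. Finitely many rotated copies of $u(\Delta)$ cover $\mathbb S$, so it suffices to prove $\int_\Delta|W_{u(p)}|^2dp\le\kappa s^d$.

Define the slices
$$W(p,c):=\{w\in\Delta:(w,c-\langle p,w\rangle)\in W_{u(p)}\}.$$
By Fubini's theorem and the Cauchy–Schwarz inequality,
$$|W_{u(p)}|^2\le4\int_{-2}^2|W(p,c)|^2\,dc.\tag{3.1}$$

Choose $E_1\supseteq\dots\supseteq E_N$ in $\mathcal E$ forming an $s$-net, in the Hausdorff distance, of its nonempty members. Define functions on $\Delta$ by
$$\phi_0:=8,\qquad\phi_l(p):=h_{E_l}(\hat p)+2s\quad(1\le l\le N),\qquad\phi_{N+1}:=-4.$$
Linear interpolation in the index gives continuous functions $\phi_\theta$, $\theta\in[0,N+1]$, which are nonincreasing in $\theta$. Put $t:=6s$ and
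$$S_\theta(p):=\{w\in\Delta:\phi_\theta(q)\ge\phi_\theta(p)+\langle w,q-p\rangle-t,\ \forall q\in\Delta\}.$$

Let $w\in W(p,c)$, and take $E_l$ within distance $s$ of the corresponding set $E$. Then $\phi_l(p)<c+t$ and $\phi_l(q)\ge c+\langle w,q-p\rangle$ for all $q\in\Delta$. If $\phi_\theta(p)=c+t$, then $\theta<l$, so $\phi_\theta\ge\phi_l$ and $w\in S_\theta(p)$. The substitution $c=\phi_\theta(p)-t$ therefore gives
$$\int_{-2}^2|W(p,c)|^2dc\le\int_0^{N+1}|S_\theta(p)|^2\,(-\partial_\theta\phi_\theta(p))\,d\theta.\tag{3.2}$$

Next, put
$$\Phi_\theta(w):=\int_\Delta e^{(\langle w,q\rangle-\phi_\theta(q))/t}dq,\qquad\gamma_\theta(w,p):=\frac{e^{(\langle w,p\rangle-\phi_\theta(p))/t}}{\Phi_\theta(w)}.$$
We claim that
$$|S_\theta(p)|^2\le\kappa t^d\int_\Delta\gamma_\theta(w,p)\,dw.\tag{3.3}$$
We may assume that the compact convex set $S:=S_\theta(p)$ has positive volume. Let $w_0$ be its centroid and let $w\in(S+w_0)/2$. Then $S-w\supseteq(S-w_0)/2$, so
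$$\phi_\theta(q)-\phi_\theta(p)-\langle w,q-p\rangle\ge\tfrac12h_{S-w_0}(q-p)-t.$$
By Lemma 2.1(ii),
$$\frac1{\gamma_\theta(w,p)}\le e\int_{\mathbb R^d}e^{-h_{S-w_0}(q)/(2t)}dq=e\,d!\,(2t)^d\,|(S-w_0)^\circ|\le\frac{\kappa t^d}{|S|}.$$
Integrating $\gamma_\theta(\cdot,p)$ over $(S+w_0)/2$ proves (3.3).

Finally, the potential $\Psi(\theta):=t\int_\Delta\log\Phi_\theta(w)\,dw$ is continuous and piecewise $C^1$, with
$$\Psi'(\theta)=\int_\Delta\int_\Delta(-\partial_\theta\phi_\theta(p))\,\gamma_\theta(w,p)\,dw\,dp.$$
Combining (3.1)–(3.3), we obtain
$$\int_\Delta|W_{u(p)}|^2dp\le\kappa t^d\big(\Psi(N+1)-\Psi(0)\big)=12\,\kappa t^d|\Delta|.\qquad\square$$

The next two lemmas will allow us to move one constraint out of the way at a bounded cost in probability.

**Lemma 3.1.** *Let $\mathcal F$ be a chain of bounded open convex sets. For a nonnegative $\varphi\in L^2(\mathbb R^n)$, let $\mathcal M\varphi(w)$ be the supremum of the averages of $\varphi$ over the sets*
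$$a+\tfrac13M_F(a),\qquad\text{where }a\in F\in\mathcal F\text{ and }w\in a+18nM_F(a),$$
*with $\sup\emptyset:=0$. Then $\|\mathcal M\varphi\|_2\le\kappa\|\varphi\|_2$.*

*Proof.* Let $\varphi\ge0$ be integrable and let $t>0$. A compact subset of the open set $\{\mathcal M\varphi>t\}$ is covered by finitely many sets $a_j+18nM_j$, where $M_j:=M_{F_j}(a_j)$ and the average of $\varphi$ over $U_j:=a_j+\frac13M_j$ exceeds $t$. Number them so that $F_1\supseteq F_2\supseteq\cdots$. Going through the list, select $U_j$ if it is disjoint from all sets selected earlier.

Every $U_j$ meets a selected $U_l$ with $l\le j$, say at $y$. By Lemma 2.2,
$$\tfrac23M_j\subseteq M_{F_j}(y)\subseteq M_{F_l}(y)\subseteq\tfrac43M_l.$$
Thus $M_j\subseteq2M_l$ and $a_j\in a_l+M_l$. It follows that $a_j+18nM_j\subseteq a_l+(36n+1)M_l$. Summing over the disjoint selected sets gives
$$|\{\mathcal M\varphi>t\}|\le(108n+3)^n\|\varphi\|_1/t.$$
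Since $\mathcal M$ is sublinear and does not increase the $L^\infty$ norm, the Marcinkiewicz interpolation theorem completes the proof. $\square$

**Lemma 3.2.** *Let $F$ be a bounded open convex set, $w\in\operatorname{cl}F$ and $\xi\notin N_2(F,w)$. Then there is $a\in F\cap\mathbb Q^n$ such that $w\in a+18nM_F(a)$ and $\langle\xi,z-w\rangle>1$ for all $z\in a+M_F(a)$.*

*Proof.* Put $\ell(z):=\langle\xi,z-w\rangle$, $h:=\sup_F\ell>2$ and $T:=\{z\in F:\ell(z)>3h/4\}$. Let $c$ be the centroid of $T$, and choose a rational point $a\in c+\frac13M_T(c)$. Lemmas 2.1(i) and 2.2 give $T-a\subseteq-2n(T-a)$. Hence $T-a\subseteq2nM_F(a)$.

Take $b\in F$ with $\ell(b)>15h/16$. Both $b$ and $b':=(4b+w)/5$ lie in $T$, so
$$w-a=5(b'-a)-4(b-a)\in18nM_F(a).$$
If $z\in a+M_F(a)$, then $2a-z\in F$. Therefore $\ell(z)\ge2\ell(a)-h>h/2>1$. $\square$

Now let $H_1,\dots,H_m\subseteq RB$ be arbitrary open convex sets. Define
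$$K(v):=\Big\{x\in C:\text{ every }y\in C\text{ with }y\preceq x\text{ lies in }\bigcup_i(H_i-v_i)\Big\}.$$
This is the set of points preceding the optimum when the excluded sets are the $H_i$. The sets $K(v)$ form a chain. Write $v[i,z]$ for $v$ with $v_i$ replaced by $z$, and put
$$E_i(v):=\{z\in D_i:K(v)\subseteq K(v[i,z])\},\qquad F_i(v):=\operatorname{int}E_i(v).$$
A point $z\in D_i$ belongs to $E_i(v)$ exactly when $y+z\in H_i$ for all $y\in K(v)\setminus\bigcup_{j\ne i}(H_j-v_j)$. Hence $E_i(v)$ is convex and contains $v_i$. When only $v_i$ varies, these sets form a chain.

If $m=1$ and $x\in K(v)$, then $x+E_1(v)\subseteq H_1$, and so
$$N_1(H_1,x+v_1)\subseteq N_1(E_1(v),v_1).$$
Theorem 3.1 controls the right-hand side. For $m\ge2$ there is no such inclusion.

**Example 3.1.** Let $C=\{0\}$, $H_1=H_2=e_1+\operatorname{int}B$ and $v_1=v_2=se_1$, with $s>0$ small. Then $K(v)=\{0\}$. Each constraint excludes $0$ whatever happens to the other, so $E_i(v)=D_i$ for both $i$. The vector $-e_1/s$ belongs to $N_1(H_i,v_i)$, but it belongs to $N_t(E_i(v),v_i)$ only if $t\ge1+\sigma/s$.

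The following theorem is the substitute.

**Theorem 3.2.** *There are sets $A_i(v)\subseteq\mathbb R^n$, $i=1,\dots,m$, with Borel graphs, that have the following properties.*

(i) *For every $v$ and every $x\in K(v)$, there is $i$ with $x+v_i\in H_i$ and $N_1(H_i,x+v_i)\subseteq A_i(v)$.*

(ii) *For every $s>0$,*
$$\sum_{i=1}^m\Big(\int_{\mathbb S}\mathbb P\big(u/s\in A_i(v)\big)^2du\Big)^{1/2}\le\Theta\,(s/R)^{(n-1)/2}.$$

*Proof.* Steps 1–3 give the first bound in $\Theta$. They apply to any compact $C$ and to cubes $D_i$ of side $2\sigma$ with arbitrary centers. Step 4 gives the second bound.

*Step 1: construction.* The map $v\mapsto C\setminus\bigcup_i(H_i-v_i)$ has a closed graph. By the measurable maximum theorem [1, Theorem 18.19], applied $n+1$ times, its least element is a Borel function of $v$ wherever it exists. Thus $E_i$ has a Borel graph. So does $F_i$, because $F_i(v)$ is the union of the interiors of the rational simplices with vertices in $E_i(v)$.

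For a bounded Borel function $\varphi\ge0$ on $\prod_iD_i$, define $\mathcal M_j\varphi(v)$ as the supremum of $\varphi(v)$ and of the averages of $z\mapsto\varphi(v[j,z])$ over the sets
$$a+\tfrac13M_F(a),\qquad\text{where }F=F_j(v),\quad a\in F\cap\mathbb Q^n,\quad v_j\in a+18nM_F(a).$$
The operator $\mathcal M_j$ is monotone and sublinear. It preserves Borel measurability, also jointly with a parameter. Lemma 3.1, applied with the other coordinates fixed, gives $\|\mathcal M_j\varphi\|_2\le\kappa\|\varphi\|_2$.

Put
$$Y_i(\xi):=\{v:\xi\in N_2(F_i(v),v_i)\},\qquad A_i(v):=\{\xi:\mathcal M_1\cdots\mathcal M_{i-1}\mathbf 1_{Y_i(\xi)}(v)\ge1/m\}.$$
Membership in $Y_i(\xi)$ can be tested on the rational points of $F_i(v)$, so $A_i$ has a Borel graph.

*Step 2: proof of (i).* Fix $x\in C$, and define the Borel sets and functions
$$X_i:=\{v:x+v_i\in H_i,\ \ x+\tfrac12(v_i+F_i(v))\subseteq\operatorname{cl}H_i\},\qquad\psi_j:=\sum_{i=j}^m\mathcal M_j\cdots\mathcal M_{i-1}\mathbf 1_{X_i}.$$
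Here $\psi_{m+1}=0$, and sublinearity gives $\psi_j\ge\mathbf 1_{X_j}+\mathcal M_j\psi_{j+1}$. We prove by downward induction on $j$ that, for every $v$,
$$x\in K(v)\ \text{ and }\ x+v_l\notin H_l\text{ for all }l<j\quad\Longrightarrow\quad\psi_j(v)\ge1.\tag{3.4}$$

For $j=m+1$ the hypothesis cannot hold. Let $j\le m$ and let $v$ satisfy the hypothesis. If $x+v_j\notin H_j$, then $\psi_j(v)\ge\psi_{j+1}(v)\ge1$. If $v\in X_j$, the conclusion is immediate.

In the remaining case, $x+v_j\in H_j$ but $x+(v_j+z)/2\notin\operatorname{cl}H_j$ for some $z\in F:=F_j(v)$. Separation yields
$$\xi\in N_1(H_j,x+v_j)\setminus N_2(F,v_j).$$
Since $F\neq\emptyset$, we have $v_j\in\operatorname{cl}F$, and Lemma 3.2 supplies a point $a$. Every $z\in a+\frac13M_F(a)$ satisfies $\langle\xi,z-v_j\rangle>1$, so $x+z\notin H_j$. It also lies in $E_j(v)$, so $x\in K(v[j,z])$. By induction, $\psi_{j+1}(v[j,z])\ge1$ for all such $z$. Hence $\mathcal M_j\psi_{j+1}(v)\ge1$, which proves (3.4).

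Now let $x\in K(v)$. By (3.4) with $j=1$, some $i$ satisfies $\mathcal M_1\cdots\mathcal M_{i-1}\mathbf 1_{X_i}(v)\ge1/m$. This expression evaluates $\mathbf 1_{X_i}$ only at points whose $i$th coordinate is $v_i$. In particular, $x+v_i\in H_i$. For each $\xi\in N_1(H_i,x+v_i)$ we have $\mathbf 1_{X_i}\le\mathbf 1_{Y_i(\xi)}$ at all those points. Monotonicity gives $\xi\in A_i(v)$.

*Step 3: the first bound.* By Chebyshev's inequality and Step 1,
$$\mathbb P(\xi\in A_i(v))\le m^2\kappa^m\,\mathbb P(Y_i(\xi)).$$
Fix all coordinates except $v_i$. The union of a chain of convex sets with empty interior is convex with empty interior. Hence $F_i(v)\ne\emptyset$ for almost every $v_i$. For these $v_i$, the relation $v\in Y_i(u/s)$ means that $u\in N_{2s}(E_i(v),v_i)$. Apply Theorem 3.1 with $\rho=\sqrt n\,\sigma$, and average over the other coordinates by Minkowski's integral inequality. We obtain, with $\kappa_1$ depending only on $n$,
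$$\Big(\int_{\mathbb S}\mathbb P(u/s\in A_i(v))^2du\Big)^{1/2}\le\kappa_1^m(s/\sigma)^{(n-1)/2}.\tag{3.5}$$
Summing over $i$ gives the first bound.

*Step 4: the second bound.* We construct different sets $A_i(v)$ by localization. Put $\delta:=\sigma/m$. Up to a null set, divide each $D_j$ into open cubes of side $2\delta$, and let $D'_j$ be the one containing $v_j$. For the exceptional $v$, put $A_i(v):=\mathbb R^n$. Cover $(R+\sqrt n\sigma)B$, which contains every $K(v)$, by at most $\kappa(R/\delta)^n$ closed cubes $Q$ of side $\delta$.

Let $I_Q$ be the set of those $j$ for which $Q+D_j'+\delta B$ meets the boundary of $H_j$. For $t\le\kappa\sigma$, the points of $D_j$ within distance $t$ of the boundary of a convex set have volume at most $\kappa t\sigma^{n-1}$. Thus, for fixed $Q$, the events $j\in I_Q$ have probability at most $\kappa/m$. They are independent, so
$$\mathbb E\big[\mathbf 1_{\{i\in I_Q\}}\,\kappa_1^{\#I_Q}\big]\le\frac\kappa m\Big(1+\frac\kappa m\Big)^{m}\le\frac{\kappa e^\kappa}m.\tag{3.6}$$

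Condition on the cubes $D_j'$. Apply Steps 1–3 to $C\cap Q$, to the sets $H_j$ with $j\in I_Q$, and to these cubes. Denote the resulting sets by $A_{i,Q}(v)$, taking them to be empty if $i\notin I_Q$ or $C\cap Q=\emptyset$. Put
$$A_i(v):=\delta^{-1}B\cup\bigcup_QA_{i,Q}(v).$$

To verify (i), let $x\in K(v)\cap Q$. If $Q+D'_j+\delta B\subseteq H_j$ for some $j$, then $N_1(H_j,x+v_j)\subseteq\delta^{-1}B$. Otherwise $Q+v_j$ misses $H_j$ for every $j\notin I_Q$, by connectedness. Then $x$ belongs to the set $K$ of the localized problem, and Step 2 applies.

By (3.5) with $\delta$ in place of $\sigma$, by (3.6) and by Minkowski's inequality, the sum in (ii) is at most
$$\kappa\big(m+(R/\delta)^n\big)(s/\delta)^{(n-1)/2}\le\kappa(mR/\sigma)^{(3n-1)/2}(s/R)^{(n-1)/2}.\qquad\square$$

We now convert this theorem into a count. Call a sequence $x_1,\dots,x_N\in K(v)$ *$\tau$-admissible* if the following holds. For each pair $(k,i)$ with $x_k+v_i\in H_i$, there are a vector $u_{ki}\in\mathbb S$, a maximizer $z_{ki}$ of $\langle u_{ki},\cdot\rangle$ over $\operatorname{cl}H_i$, and a number $s_{ki}\ge\tau$, such that
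$$\langle u_{ki},z_{ki}-x_k-v_i\rangle\le s_{ki}\le\langle u_{ki},z_{ki}-z_{ji}\rangle.\tag{3.7}$$
The second inequality is required for all $j<k$ for which $z_{ji}$ is defined.

**Lemma 3.3.** *For $0<\tau\le R$ there is a finite Borel function $L$ with $\mathbb EL\le\kappa\Theta\log(2R/\tau)$ such that, for every $v$, each $\tau$-admissible sequence has length at most $L(v)$.*

*Proof.* For nonempty $H_i$, put $\widetilde H_i:=\operatorname{cl}H_i+\tau B$, and define
$$\operatorname{gap}_i(\xi,y):=h_{\widetilde H_i}(\xi)-\langle\xi,y\rangle,\qquad\Gamma_i(\xi):=\{y\in\widetilde H_i:\operatorname{gap}_i(\xi,y)\le1\},$$
$$L_i(v):=\int_{A_i(v)\cap\tau^{-1}B}|\Gamma_i(\xi)|\,d\xi.$$
For empty $H_i$, put $L_i:=0$. Assign each $x_k$ to an index $i$ given by Theorem 3.2(i). We claim that at most $\kappa L_i(v)$ terms are assigned to $i$.

Fix $i$, consider only these terms, and suppress the index $i$. Put
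$$y_k:=x_k+v_i,\qquad\xi_k:=u_k/s_k,\qquad q_k:=z_k+\tau u_k,\qquad\Gamma^k:=\Gamma(\xi_k).$$
By (3.7), we have $\operatorname{gap}(\xi_k,q_k)=0$, $\operatorname{gap}(\xi_k,y_k)\le2$, and $\operatorname{gap}(\xi_k,q_j)\ge1$ for $j<k$.

Let $\xi\in\Xi_k:=\xi_k+\frac14(\Gamma^k-\Gamma^k)^\circ$, $y\in\widetilde H$ and $\alpha:=\operatorname{gap}(\xi_k,y)$. Both $q_k$ and $q_k+(y-q_k)/\max\{1,\alpha\}$ lie in $\Gamma^k$. Therefore
$$|\langle\xi,q_k-y\rangle-\alpha|\le\tfrac14\max\{1,\alpha\}.$$
It follows that $\operatorname{gap}(\xi,q_k)\le1/4$, while $\operatorname{gap}(\xi,q_j)\ge3/4$ for $j<k$. Hence the sets $\Xi_k$ are pairwise disjoint.

It also follows that $\operatorname{gap}(\xi,y)\le3$ whenever $\alpha\le2$. Thus $\Gamma(\xi/3)$ contains both $\Gamma^k$ and $y_k$. The latter fact gives
$$\xi/3\in N_1(H,y_k)\cap\tau^{-1}B\subseteq A(v)\cap\tau^{-1}B.$$
So $L_i(v)\ge3^{-n}\sum_k|\Xi_k|\,|\Gamma^k|$, and Lemma 2.1(iii) proves the claim. We take $L:=\kappa\sum_iL_i$.

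It remains to estimate $\mathbb EL$. For $s\le R$ and $u\in\mathbb S$, consider the translates $\Gamma_i(u/s)+lsu$, $l=0,\dots,\lfloor R/s\rfloor$. They have disjoint interiors. Each lies in $\widetilde H_i+lsB\subseteq3RB$, and $u$ is an $s$-normal of that set at every point of the translate. Theorem 3.1 therefore yields
$$\int_{\mathbb S}|\Gamma_i(u/s)|^2du\le\kappa R^{n-1}s^{n+1}.$$

The region $\|\xi\|\le1/R$ contributes at most $\kappa$ to $L_i$. On the remaining region, substitute $\xi=u/s$, so that $d\xi=s^{-n-1}ds\,du$. The Cauchy–Schwarz inequality and Theorem 3.2(ii) give
$$\sum_i\mathbb EL_i\le\kappa m+\kappa\Theta\int_\tau^R\Big(\frac sR\Big)^{\frac{n-1}2}R^{\frac{n-1}2}s^{\frac{n+1}2}\frac{ds}{s^{n+1}}=\kappa m+\kappa\Theta\log\frac R\tau.$$
Since $m\le\Theta$, the proof is complete. $\square$

**Theorem 3.3.** *Let Assumption **(A)** hold and let $0<\epsilon\le R$. For every $v$, the algorithm solves $(P_v)$ to accuracy $\epsilon$. Whatever choices are made in Step 3, it performs at most $T(v)$ iterations, where $T$ is a finite Borel function with*
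$$\mathbb E\,T\le\kappa\,\Theta\log(2R/\epsilon).$$

*Proof.* Since $\operatorname{conv}Z_i\subseteq G_i$, the set in Step 1 contains every feasible point. Hence a report of infeasibility is correct, and $f(x_k)\le\operatorname{val}(v)$. A point returned in Step 2 is therefore an $\epsilon$-solution.

Put
$$H_i:=\operatorname{int}\operatorname{conv}(G_i\cap\eta\mathbb Z^n),\qquad\tau:=\eta\,(\eta/2R)^{n-1}.$$
We show that the iterates at which the algorithm does not stop form a $\tau$-admissible sequence.

Let $x_k$ be such an iterate. For some $i$, all the points $x_k+v_i\pm\epsilon e_l$ lie in $G_i$. Then $x_k+v_i+[-\eta,\eta]^n\subseteq G_i$, which implies $x_k+v_i\in H_i$. Every point of $C$ that strictly precedes $x_k$ lies in some $\operatorname{int}\operatorname{conv}Z_j-v_j\subseteq H_j-v_j$. Thus $x_k\in K(v)$.

Now take any $i$ with $y:=x_k+v_i\in H_i$. Let $u$ and $z$ be the vector and the maximizer chosen for $i$ in Step 3. Then $z$ maximizes $\langle u,\cdot\rangle$ over $\operatorname{cl}H_i$, and every earlier point $z'\in Z_i$ satisfies
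$$\langle u,z'\rangle\le\langle u,y\rangle<\langle u,z\rangle.$$
By integrality, $\langle u,z-z'\rangle\ge\eta\ge\tau\|u\|$. Hence (3.7) holds with $u_{ki}:=u/\|u\|$, $z_{ki}:=z$ and $s_{ki}:=\max\{\tau,\langle u_{ki},z-y\rangle\}$.

Lemma 3.3 now gives the result with $T:=L+1$, because $\log(2R/\tau)=n\log(2nR/\epsilon)$. $\square$

**Remark 3.1.** For fixed $n$, the other work is also polynomial with high probability. The set in Step 1 is the intersection of $C$ with a union of closed faces of an arrangement of at most $mk^n$ hyperplanes. Its least element is found by polynomially many, in $m$ and $k$, minimizations of $f$ or of a coordinate over convex sets. By Markov's inequality, with probability at least $1-p$ the total number of these subproblems is polynomial in $m$, $R/\sigma$, $\log(2R/\epsilon)$ and $1/p$.

Moreover, a Greenberg–Pierskalla subgradient of $g_i$ at a point outside $G_i$ separates that point from $G_i$. The centerpoint method [4] therefore performs each maximization in Step 3 with at most $\kappa\log(2R/\epsilon)$ evaluations of signs and such subgradients.

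**Remark 3.2.** The iteration count uses neither the convexity of $C$ nor the quasiconvexity of $f$; these only make the subproblems convex. The proof of the first bound in $\Theta$ is also unchanged if $C$ is a compact subset of any $\mathbb R^N$ and the constraints are $g_i(\pi_i(x)+v_i)\ge0$, with continuous maps $\pi_i:C\to\mathbb R^n$. That bound does not depend on $N$.

Lemma 3.3 also gives a finite counterpart of the level-surface conditions of [18, 20, 21]. Call $(P_v)$ *regular* if every feasible point is a limit of points $x\in C$ with $g_i(x+v_i)>0$ for all $i$.

**Corollary 3.1.** *Let Assumption **(A)** hold. For each $0<\epsilon\le R$ there is a finite Borel function $L_\epsilon$ with $\mathbb EL_\epsilon\le\kappa\Theta\log(2R/\epsilon)$ such that the following holds. If $\bar x$ is a minimizer of $(P_v)$, then there are sets $Z_i\subseteq\operatorname{lev}_=(g_i,0)$, each with at most $L_\epsilon(v)$ points, satisfying*
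$$\operatorname{lev}_<(f,f(\bar x))\cap C\subseteq\bigcup_{i=1}^m(\operatorname{conv}Z_i+\epsilon B-v_i).\tag{3.8}$$
*Conversely, if $(P_v)$ is regular, $\bar x$ is feasible and such sets exist for every $\epsilon$, then $\bar x$ is a minimizer.*

*Proof.* Apply Lemma 3.3 with $H_i:=G_i$ and $\tau:=\epsilon$. If $\bar x$ is a minimizer, the left side of (3.8) lies in $K(v)$. Start with empty sets $Z_i$, and while (3.8) fails, choose a point $x_k$ violating it.

For each $i$ with $y:=x_k+v_i\in G_i$, choose $u\in\mathbb S$ with $\langle u,y-z'\rangle\ge\epsilon$ for all $z'\in Z_i$. Add to $Z_i$ a maximizer $z$ of $\langle u,\cdot\rangle$ over $\operatorname{cl}G_i$. Then $g_i(z)=0$, and (3.7) holds with $s_{ki}:=\langle u,z-y\rangle+\epsilon$. The process therefore stops within $L_\epsilon(v)$ rounds.

For the converse, suppose that $\bar x$ is not a minimizer. By regularity and continuity, some $x\in C$ satisfies $f(x)<f(\bar x)$ and $g_i(x+v_i)>0$ for all $i$. Each $x+v_i$ has positive distance from the closed convex set $\operatorname{lev}_\le(g_i,0)$, which contains $\operatorname{conv}Z_i$. So (3.8) fails for small $\epsilon$. $\square$

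**Remark 3.3.** For $m=1$, regularity follows from Assumption (B) of [18], by the argument in the proof of [18, Theorem 3.3]. It cannot be omitted from the converse. In [18, Example 3.4], one has $\operatorname{lev}_\le(f,f(3))\cap C=[0,3]$ and $\operatorname{lev}_=(g,0)=\{0,3\}$, yet $3$ is not a minimizer. This example also shows that the hypothesis $\operatorname{int}\operatorname{lev}_=(g,0)=\emptyset$ of [18, Theorem 3.2(ii)] does not by itself give sufficiency.

We finish with a lower bound, for which we allow stronger queries. An algorithm knows $f$, $C$, $R$ and $v$. It may ask for the germ of $g_i$ at a point, or for the lexicographically first maximizer of a linear function over $\operatorname{cl}G_i$ or over the points of $G_i$ in any grid.

**Theorem 3.4.** *Let $m\ge1$ and $0<\epsilon\le\sigma\le R/(400\sqrt n)$. There are convex data satisfying **(A)** with the following property. Suppose that a randomized algorithm solves every instance with data as in **(A)** to accuracy $\epsilon$ with probability at least $2/3$. Then on these data, for every $v\in\prod_iD_i$, its expected number of queries is at least*
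$$\kappa^{-1}(R/\sigma)^{(n-1)/2}\log(2\sigma/\epsilon).$$

*Proof.* By scaling, let $R=1$. Take $C:=B$, $f(x):=\|x\|$, $g_1(y):=\|y\|^2-1$, and $g_i(y):=\|y\|^2-1/4$ for $i\ge2$. Put $\beta:=\sqrt n\,\sigma\le1/400$, and write $v_1=\|v_1\|a$ with $a\in\mathbb S$. This instance is feasible, and every $\epsilon$-solution satisfies
$$\|x\|\ge1-\|v_1\|-\epsilon.\tag{3.9}$$

Consider the numbers $\theta\in\{1,4^{-1},4^{-2},\dots\}$ with $\beta\theta^2\ge\epsilon$. There are at least $\kappa^{-1}\log(2\sigma/\epsilon)$ of them. For each one, put $r:=2\sqrt\beta\,\theta\le\theta/10$. Choose at least $\kappa^{-1}\sigma^{-(n-1)/2}$ points $b\in\mathbb S$ with $\theta/2\le\|b-a\|\le\theta$ and mutual distances at least $3r$. The points of $b+rB$ have distance between $0.4\theta$ and $1.1\theta$ from $a$. Hence all these balls, over all $\theta$, are pairwise disjoint.

For one such ball, replace $g_1$ by the convex function
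$$\tilde g_1(y):=\max\{\|y\|^2-1,\ 2\langle b,y\rangle-2+r^2\}.$$
It is at least $g_1$ everywhere and equals $g_1$ outside $b+rB$. The point $x:=(1-r^2/2-\langle v_1,b\rangle)b$ is feasible for the modified instance, and
$$\|x\|=1-\|v_1\|-\tfrac12\big(r^2-\|v_1\|\,\|b-a\|^2\big)\le1-\|v_1\|-\tfrac32\epsilon.$$
By (3.9), no output is correct for both instances.

Run the algorithm on both instances with the same random bits. The two runs coincide unless, in the original run, some queried or returned point lies in $b+rB$. Both runs succeed with probability at least $1/3$, so this event has probability at least $1/3$. Each query accounts for at most one ball. Summing over the balls proves the theorem. $\square$

Taking $\sigma=\epsilon$ and $v=0$ recovers the worst-case bound $\Omega((R/\epsilon)^{(n-1)/2})$. If $\epsilon\le\sigma^2/R$, then $\log(2\sigma/\epsilon)\ge\frac12\log(2R/\epsilon)$. In that range Theorems 3.3 and 3.4 agree up to a factor depending only on $n$ and $m$.

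## 4. CONCLUSIONS

For fixed $n$ and $m$, small $\sigma/R$ and $\epsilon\le\sigma^2/R$, the smoothed query complexity of reverse quasiconvex programming under Assumption (A) has exact order $(R/\sigma)^{(n-1)/2}\log(R/\epsilon)$. In fixed dimension the dependence on the accuracy stays logarithmic for any number of constraints, with a coefficient polynomial in $m$ and $R/\sigma$. The same bound limits the expected number of level-surface points needed in a global optimality condition.

We have not determined the optimal dependence on $m$. In particular, we do not know whether the exponent $(n-1)/2$ of $R/\sigma$ can be combined with a factor polynomial in $m$. Our polynomial bound on the number of convex subproblems holds with high probability, and we do not claim it in expectation.

## REFERENCES

[1] Aliprantis, C. D.; Border, K. C. *Infinite Dimensional Analysis*, 3rd ed., Springer, (2006).

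[2] Arya, R.; Arya, S.; da Fonseca, G. D.; Mount, D. M. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[3] Arya, S.; Mount, D. M. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.

[4] Basu, A.; Oertel, T. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.* **27** (2017), 866–889.

[5] Beier, R.; Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** (2006), 855–881.

[6] Caffarelli, L. A.; Gutiérrez, C. E. Real analysis related to the Monge–Ampère equation. *Trans. Amer. Math. Soc.* **348** (1996), 1075–1092.

[7] Cortild, D.; Cartis, C. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[8] Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** (1974), 227–236.

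[9] Ewald, G.; Larman, D. G.; Rogers, C. A. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** (1970), 1–20.

[10] Hillestad, R. J.; Jacobsen, S. E. Reverse convex programming. *Appl. Math. Optim.* **6** (1980), 63–78.

[11] Hiriart-Urruty, J.-B. From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality. In: *Nonsmooth Optimization and Related Topics*, Springer, (1989).

[12] Jessen, B.; Marcinkiewicz, J.; Zygmund, A. Note on the differentiability of multiple integrals. *Fund. Math.* **25** (1935), 217–234.

[13] Kannan, R.; Barton, P. I. The cluster problem in constrained global optimization. *J. Global Optim.* **69** (2017), 629–676.

[14] Kelner, J. A.; Nikolova, E. On the hardness and smoothed complexity of quasi-concave minimization. In: *Proc. 48th IEEE Symposium on Foundations of Computer Science*, (2007).

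[15] Naszódi, M.; Nazarov, F.; Ryabogin, D. Fine approximation of convex bodies by polytopes. arXiv:1705.01867.

[16] Pirani, F. M. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.

[17] Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, (2014).

[18] Sisarat, N.; Wangkeeree, R. Necessary and sufficient optimality conditions for reverse quasiconvex programs. (2024).

[19] Spielman, D. A.; Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51** (2004), 385–463.

[20] Strekalovsky, A. S. Global optimality conditions for nonconvex optimization. *J. Global Optim.* **12** (1998), 415–434.

[21] Tseveendorj, I. Reverse convex problems: an approach based on optimality conditions. *J. Appl. Math. Decis. Sci.* **2006** (2006), 1–16.

[22] Tuy, H. Convex programs with an additional reverse convex constraint. *J. Optim. Theory Appl.* **52** (1987), 463–486.

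[23] Tuy, H. *Convex Analysis and Global Optimization*, 2nd ed., Springer, (2016).

[24] Zălinescu, C. On the maximization of (not necessarily) convex functions on convex sets. *J. Global Optim.* **36** (2006), 379–389.
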